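# Top-k Token Rankings Suffice to Forge Language Model Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The token rankings that a language model can produce have been proposed as an unforgeable signature, which a provider can disclose without leaking weights by returning only the top $k$ tokens. We prove that both protections fail for a broad class of models with Gaussian hidden states, the setting in which the proposal analyzes leakage. From top-$k$ rankings alone, a polynomial-time attacker recovers the column space of the centered unembedding matrix to any inverse-polynomial accuracy. It then builds a head of the same size whose *full* rankings match the target's to within inverse-polynomial total variation.

The head need not be random. With $v$ tokens and nondegenerate logits, the attack works once $k$ exceeds the largest eigenvalue of the logit correlation matrix by a factor $\operatorname{polylog} v$. This covers the recommended setting $k=d$ for well-conditioned heads of hidden size $d\ge v^{1/2+\gamma}$, for any fixed $\gamma>0$. When the logits have nearly equal means and variances and small correlations, the top two tokens suffice, and the top token alone does not.

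## 1 Introduction

The last layer of a language model confines its logits to a low-dimensional subspace. This subspace identifies the model, but anyone who sees enough logits can copy it (Carlini et al., 2024; Finlayson et al., 2024). A useful signature would let a provider prove which model it runs without enabling such a copy.

Finlayson et al. (2026) propose token rankings for this purpose. They prove that fitting a head to a set of rankings is $\exists\mathbb R$-hard in the worst case. They also show that full rankings leak the head under Gaussian hidden states, but find the estimate too coarse for forgery. Their experiments suggest that truncating to the top $k=d$ tokens stops the leak and keeps the signature. They leave open both average-case hardness and the possibility of forging outputs.

We show that truncated rankings support both theft and forgery. Our attacker sees top-$k$ rankings on independent prompts. It needs no probabilities, logit bias or token bans, and it need not know the prompts. It reproduces the distribution of the entire ranking, including the $v-k$ positions that the API hides.

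This matters for forensics. Suppose that someone publishes a head and claims it was leaked from a private model. An investigator queries the API and checks that each returned ranking is feasible for the published head. In our setting, an outsider can pass this check against any fixed polynomial number of queries without ever seeing the weights.

The difficulty is selection bias. A token is visible only if it beats a cutoff that depends on every other logit. Treating the cutoff as constant gives rough estimates, but their bias does not shrink with more data, and forgery must resolve polynomially small gaps. We remove the bias using *reference tokens*: weakly correlated tokens with nearly equal means and variances, the best two of which are almost always visible. Comparisons against them are effectively uncensored. We prove that these comparisons locally determine the parameters with a polylogarithmic condition number, so an iterative correction reaches any inverse-polynomial accuracy.

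Our results are asymptotic. The powers of $\log v$ are far too large to give numerical guarantees for existing models, and we report no experiments.

## 2 Related Work

The closest results are the recovery theorems of Finlayson et al. (2026), which assume Gaussian hidden states, equal logit variances and full rankings. We keep the first assumption, allow unequal variances and use truncated rankings. Boyle et al. (2026) observe empirically that full orderings reveal the hidden size. The hardness results of Lienkaemper (2023) and Finlayson et al. (2026) concern exact fitting of worst-case rankings, so they are consistent with our attack.

Gaussian logits form a correlated probit model. Cherapanamjeri et al. (2026) learn such models from comparisons of chosen triples. Full rankings supply these comparisons, but top-$k$ rankings censor them. The idea that second choices carry information about correlation is familiar in demand estimation (Berry et al., 2004).

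Our rough estimates are the tetrachoric correlations of Pearson (1900). Correcting an estimate by simulation follows indirect inference (Gouriéroux et al., 1993). Our derivative bounds adapt the normal-cone argument of Nazarov (2003), which Fang et al. (2023) extended to additive bounds on three derivatives under singular covariance. We need relative bounds on four derivatives, and prove them in Appendix A.

## 3 Top-k rankings expose the full ranking distribution

A model has a head $W\in\mathbb R^{v\times d}$ with $d<v$. A random prompt produces a hidden state $h$ and logits $X=Wh$. The ranking $\operatorname{argsort}(X)$ lists the tokens by decreasing logit, and the top-$k$ ranking is its first $k$ entries. A ranking is *feasible* for $W$ if some vector in $\mathbb R^d$ produces it. Rankings ignore a common shift of the logits, so the object to recover is the column space of $\Pi W$, where $\Pi=I-\mathbf 1\mathbf 1^\top/v$.

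**Definition 1.** A model is *$B$-regular* if $h$ is Gaussian and the means, standard deviations and correlations of its logits satisfy
$$|b_i|\le B\sqrt{\log v},\qquad 1/B\le\sigma_i\le B,\qquad |\rho_{ij}|\le 1-1/B\quad(i\ne j).$$
Its *degree* is $\Delta=\max_i\#\{j:|\rho_{ij}|>\log^{-24}v\}$, counting $j=i$.

Regularity allows strong correlations and token frequencies that differ by polynomial factors. It need only hold after rescaling $W$ and subtracting a common vector from its rows. Dividing $h$ by its norm changes no ranking and is also allowed.

**Theorem 1.** *Fix $B>1$ and $p>0$. There is a randomized algorithm running in time $\operatorname{poly}(v)$ with the following guarantee. Take any $B$-regular model and any $k$ with $\Delta\log^{24}v\le k\le v$. Given $d$ and $\operatorname{poly}(v)$ independent top-$k$ rankings, the algorithm outputs $\widehat W\in\mathbb R^{v\times d}$ with orthonormal columns and a Gaussian law for $\hat h\in\mathbb R^d$. With probability $1-o(1)$:*

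*(a) $\mathbb E\|(I-\widehat W\widehat W^\top)\Pi Wh\|^2\le v^{-p}$.*

*(b) The full rankings $\operatorname{argsort}(\widehat W\hat h)$ and $\operatorname{argsort}(Wh)$ are within total variation distance $v^{-p}$.*

See Section 6 for the proof. Part (b) gives both kinds of forgery. Except with probability $v^{-p}$, a fresh ranking from the target is feasible for $\widehat W$, and a fresh ranking from the attacker is feasible for $W$. We do not claim that the two feasible sets are identical.

The forgery also extends to other prompts. If $S=\mathbb E hh^\top$ is invertible, (a) makes the ranking of *any* hidden state $h_0$ feasible for $\widehat W$, provided its logit gaps exceed $2v^{-p/2}\|S^{-1/2}h_0\|$.

To interpret the degree, let $\lambda$ be the largest eigenvalue of the correlation matrix $(\rho_{ij})$. Since $\sum_j\rho_{ij}^2\le\lambda$, we have $\Delta\le\lambda\log^{48}v$. Thus Theorem 1 applies whenever
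$$k\ge\lambda\log^{72}v.$$
Rank $d$ forces $\lambda\ge v/d$. We call a model *well-conditioned* if $\lambda\le(v/d)\operatorname{polylog}v$. For such models, $k=(v/d)\operatorname{polylog}v$ suffices. For an i.i.d. Gaussian head with standard Gaussian $h$ and $d\ge\log^{50}v$, we have $\Delta=1$ with high probability, so polylogarithmic $k$ suffices.

When all tokens are alike, we can determine the smallest unsafe $k$ exactly.

**Theorem 2.** *Suppose $h$ is Gaussian, and every entry of $\mathbb EX$ and of $\operatorname{Cov}(X)-I$ is at most $\log^{-6}v$ in absolute value. Then the conclusion of Theorem 1 holds for every $k\ge2$. For $k=1$, no algorithm achieves (a) on all such models, whatever its sample size.*

**Conventions.** We write $L=\sqrt{\log v}$ and take $v$ large. Positive constants $c,C$ depend only on $B$ and may change between occurrences. A probability is *negligible* if it is at most $e^{-cL^4}$; a union of polynomially many negligible events is negligible. A probability of at least $e^{-CL^2}=v^{-C}$ can be estimated to relative error $\eta$ from $\operatorname{poly}(v)/\eta^2$ samples, with negligible chance of failure. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$.

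We use three published facts about Gaussian vectors.

- The probability of an orthant is log-concave in its corner (Prékopa, 1973).
- At a nonsingular covariance, the derivative of a probability in a symmetric covariance direction $E$ is $\frac12\sum_{a,a'}E_{aa'}\partial_a\partial_{a'}$, with the derivatives taken in the mean (Plackett, 1954).
- Increasing covariances while fixing means and variances cannot decrease the expectation of a bounded supermodular function (Müller, 2001).

We also use a Chernoff bound. Let $V$ be Gaussian in dimension one or two, with density $f$ and covariance eigenvalues in $[c,C]$. Fix $x$ and put $u=-\nabla\log f(x)$. Let $O(y)$ be the orthant with corner $y$ whose directions are the signs of $u$, with zeros counted as positive. Then
$$\Pr(V\in O(y))\le\mathbb E e^{u\cdot(V-y)}\le Cf(x)\,e^{-u\cdot(y-x)}.\tag{1}$$

## 4 Rank cutoffs act like fixed thresholds

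The attack begins with rough estimates of all parameters. The number of logits above a fixed level is concentrated, so being in the top $r$ is nearly the same as exceeding a fixed number.

**Lemma 1.** *In a regular model, take a set of tokens with pairwise correlations at most $\rho\le L^{-10}$ in absolute value. Let $N$ count their logits above $t$, where $|t|\le CL$, and let $\nu=\mathbb EN$. Except with negligible probability,*
$$|N-\nu|\le C\big(\sqrt\rho L^3\nu+L^2\sqrt\nu+L^4\big).$$

*Proof.* Let $N'$ be the count when the standardized logits are replaced by $\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_a$, with independent standard normals $\xi,\xi_a$. Except with negligible probability, $|\xi|\le L^2$. Condition on such a $\xi$. The standardized thresholds are $O(L)$ and move by $O(\sqrt\rho L^2)$, so each exceedance probability changes by a factor $1+O(\sqrt\rho L^3)$. Bernstein's inequality now gives the claimed bound for $N'$. Call this bound $x$.

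A convex function of a sum of increasing functions of separate coordinates is supermodular. Therefore
$$\Pr(|N-\nu|\ge x+1)\le\mathbb E(|N-\nu|-x)_+\le\mathbb E(|N'-\nu|-x)_+\le v\Pr(|N'-\nu|>x).\qquad∎$$

**Proposition 1.** *Under the assumptions of Theorem 1, a polynomial-time procedure achieves the following with probability $1-o(1)$, after a fixed shift of $X$ by $O(L)$ and a rescaling by $\Theta(1)$.*

*(i) It estimates every $b_i,\sigma_i,\rho_{ij}$ within $L^{-14}$, and every $\Pr(X_i>0)$ within a factor of two.*

*(ii) We have $\sum_i\Pr(X_i>0)\ge k/4$. Except with negligible probability, every token with $X_i>0$ is in the top $k$.*

*Proof.* Let $N(t)$ count all logits above $t$, let $\nu(t)=\mathbb EN(t)$, and let $\tau=\nu^{-1}$. Regularity gives $|\tau(x)|\le CL$ for $1\le x\le v/2$.

Greedy coloring splits the vocabulary into at most $\Delta$ sets with internal correlations at most $L^{-48}$. Apply Lemma 1 to each set and use $k\ge\Delta L^{48}$. For any fixed $|t|\le CL$ with $\nu(t)\le k$, except with negligible probability,
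$$|N(t)-\nu(t)|\le C\big(L^{-21}k+L^2\sqrt{\Delta k}+\Delta L^4\big)<s:=\lceil L^{-20}k\rceil.\tag{2}$$

*Choosing cutoffs.* Draw integers $r_1\in[0.1k,0.2k]$ and $r_2\in[0.3k,0.4k]$ uniformly. By telescoping, $\tau(r_\ell-s)-\tau(r_\ell+s)$ has expectation at most $CLs/k\le CL^{-19}$. With probability $1-O(1/L)$, both differences are at most $L^{-18}$. Fix such a draw and put $\tau_\ell=\tau(r_\ell)$.

By (2), except with negligible probability, the top $r_\ell$ contains every token above $\tau_\ell+L^{-18}$ and none below $\tau_\ell-L^{-18}$. Also $\tau_1-\tau_2\ge c/L$, because $r_2/r_1\ge3/2$ and $|(\log\nu)'|\le CL$ on this range.

Consider a one- or two-dimensional orthant probability for the logits. Its logarithm is concave in the corner, and lies in $[-CL^2,0]$ on any box of radius $O(L)$. It is therefore $CL$-Lipschitz on the box of half that radius. Hence each pattern of membership in the top $r_\ell$, for one or two tokens, has probability within a factor $1+O(L^{-17})$ of the corresponding pattern for the fixed threshold $\tau_\ell$. We estimate all these probabilities to the same accuracy.

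*Means and variances.* The derivative of $\log(\bar\Phi/\Phi)$ is at most $-c$ everywhere. The single-token probabilities thus give $z_{i\ell}=(\tau_\ell-b_i)/\sigma_i$ within $CL^{-17}$. Shift and scale $X$ so that $\tau_2=0$ and $\sigma_1=1$. Then
$$\sigma_i=\frac{z_{11}-z_{12}}{z_{i1}-z_{i2}},\qquad b_i=-\sigma_i z_{i2}.$$
Both differences are at least $c/L$. We obtain $\sigma_i$ within $CL^{-16}$ and $b_i$ within $CL^{-15}$.

*Correlations.* For tokens $i,j$, let $q_1,\dots,q_4$ be the four quadrant probabilities at the origin, and let $f$ be their joint density. By Plackett's identity, the log odds ratio of this table has derivative $\sigma_i\sigma_j f(0)\sum_l1/q_l$ in $\rho_{ij}$. By (1), this is at least $c$ on $|\rho_{ij}|\le1-1/B$. The errors in $z_{i2},z_{j2}$ change the log odds ratio by at most $CL^{-16}$. A grid search on this interval therefore finds $\rho_{ij}$ within $CL^{-16}$.

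This proves (i). Part (ii) follows from $\nu(0)=r_2$ and (2). ∎

## 5 Reference tokens remove the remaining error

We now turn rough estimates into precise ones. Let $A$ be a set of $m\ge L^{12}$ reference tokens. Let $T$ be a disjoint set of zero or two target tokens, and put $U=A\cup T$. We describe a Gaussian law on $\mathbb R^U$ by its mean and covariance $\theta=(b,G)$, and measure differences by
$$\|(\beta,E)\|=\max\Big\{L\max_x|\beta_x|,\;L^2\max_{x,y}|E_{xy}|\Big\}.$$

**Definition 2.** A *template* $\theta_0$ is a Gaussian law under which the reference logits are independent standard normals, independent of the targets. The targets have means $O(L)$ and covariance eigenvalues in $[c,C]$.

The true covariance has rank at most $d$, so it can be far from a template in operator norm. This is why we work entrywise.

A *menu* is a set $A\cup T'$ with $T'\subseteq T$. Let $F(\theta)$ be the vector of log probabilities of all top-2 rankings of all menus. Let $J$ be the derivative of $F$ at $\theta_0$.

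**Lemma 2.** *Let $\theta,\theta'$ be Gaussian laws, possibly singular, within distance $r\le1$ of $\theta_0$. Every entry of $F(\theta)$ is at least $-CL^2$. Moreover, $\|J\delta\|_\infty\le C\|\delta\|$ for all $\delta$, and*
$$\|F(\theta')-F(\theta)-J(\theta'-\theta)\|_\infty\le Cr\|\theta'-\theta\|.$$

See Appendix A for the proof.

Rankings cannot detect a positive rescaling or a random common shift. To remove these freedoms, call $\theta$ *normalized* if
$$\sum_{a\in A}b_a=0,\qquad\sum_{a\in A}G_{aa}=m,\qquad\sum_{a\in A}G_{xa}=1\quad\text{for all }x\in U.\tag{3}$$
The next lemma shows that top-2 rankings detect every remaining direction.

**Lemma 3.** *If $\delta$ is the difference of two normalized parameters, then $\|\delta\|\le CL^8\|J\delta\|_\infty$.*

The intuition is that the chances of placing first and of placing in the top two probe a token's distribution at two different heights. Together they separate its mean from its variance. The chance that two tokens both beat the references then determines their covariance. See Appendix B for the proof.

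To normalize a vector $X$, let $\bar X_A$ be the average reference logit and set
$$X^*=\kappa(X-\bar X_A\mathbf 1)+\xi\mathbf 1,\qquad\kappa^2=\frac{m-1}{\sum_{a\in A}\operatorname{Var}(X_a-\bar X_A)},\tag{4}$$
where $\kappa>0$ and $\xi\sim\mathcal N(0,1/m)$ is independent of $X$. The law $\theta^*$ of $X^*$ satisfies (3), and $X^*$ has the same ranking as $X$.

**Proposition 2.** *Suppose the law of $X$ on $U$ is within $L^{-10}$ of a known template, and let $\eta$ be inverse-polynomial in $v$. Given $y$ with $\|y-F(\theta^*)\|_\infty\le\eta$, we can compute $\theta^*$ within $CL^8\eta$ in polynomial time, except with negligible probability.*

*Proof.* In (4) we have $\kappa=1+O(L^{-12})$. It follows that
$$\|\theta^*-\theta_0\|\le C(L^{-10}+L^2/m)\le L^{-9}.$$
So $\theta^*$ belongs to the convex set $\Theta$ of normalized parameters with $G\succeq0$ and $\|\theta-\theta_0\|\le L^{-9}$.

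Start from the normalization $\theta_1$ of the template. Given $\theta_t\in\Theta$, simulate its law to obtain $y_t$ within $\eta$ of $F(\theta_t)$. Choose $\theta_{t+1}\in\Theta$ to minimize
$$\|y_t+J(\theta-\theta_t)-y\|_\infty$$
up to additive error $\eta$.

Put $e_t=\|\theta_t-\theta^*\|$. By Lemma 2, the objective at $\theta^*$ is at most $CL^{-9}e_t+2\eta$. The triangle inequality gives $\|J(\theta_{t+1}-\theta^*)\|_\infty\le CL^{-9}e_t+5\eta$. Lemma 3 then yields
$$e_{t+1}\le(C/L)e_t+CL^8\eta\le e_t/2+CL^8\eta.$$
Hence $O(\log(1/\eta))$ rounds suffice.

Each simulation takes polynomial time, because all outcomes have probability at least $v^{-C}$. The entries of $J$ are conditional expectations of the Gaussian score under $\theta_0$, so simulation gives them to any inverse-polynomial accuracy. The resulting error is absorbed in $CL^{-9}(e_t+e_{t+1})$, which preserves the contraction. Each minimization is a bounded semidefinite program. Since $\theta_1$ has covariance at least $cI$ and lies within $CL^{-10}$ of $\theta_0$, the set $\Theta$ contains a relative ball of inverse-polynomial radius around $\theta_1$. The ellipsoid method therefore solves the program in polynomial time. ∎

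## 6 The ranking signature is forgeable (at every k)

It remains to find references for each pair of tokens and to assemble the estimates into a head.

*Proof of Theorem 1.* Run Proposition 1 and adopt its shift and scale. Join two tokens if their estimated correlation exceeds $2L^{-14}$ in absolute value. This graph has maximum degree less than $\Delta$. Unjoined tokens have true correlation at most $3L^{-14}$ in absolute value.

*Choosing references.* Weight each token by its estimate of $\Pr(X_i>0)$. Bin the tokens by estimated mean and standard deviation, on a grid of side $L^{-14}$. There are at most $CL^{29}$ bins, so the heaviest has weight at least $ck/L^{29}$.

Fix distinct tokens $i,j$. Delete $1,2,i,j$ and their neighbors from the heaviest bin, which removes weight at most $4\Delta$. Color the rest greedily with at most $\Delta$ colors, and let $A$ be the heaviest color class. Then
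$$|A|\ge\sum_{a\in A}\Pr(X_a>0)\ge cL^{19}.$$
By Lemma 1, at least two logits in $A$ are positive, except with negligible probability. By Proposition 1(ii), those tokens are in the top $k$. A fresh top-$k$ ranking therefore reveals the top two tokens of every set containing $A$, except with negligible probability. So polynomially many fresh rankings estimate $F$ to any inverse-polynomial accuracy.

*Recovering moments.* Standardize all logits by the estimated mean and standard deviation of one token in $A$. For $T=\{i,j\}$, the law on $A\cup T$ is now within $CL^{-12}$ of the template built from the rough estimates for $T$. The same holds for $T=\{1,2\}$. Apply Proposition 2 to both.

The factor $\kappa$ in (4) depends only on $A$, so it is the same in both runs. Let $\omega$ be the standard deviation of $X_1-X_2$, which is $\Theta(1)$. We obtain
$$\mathbb E(X_i-X_j)/\omega\qquad\text{and}\qquad D_{ij}=\operatorname{Var}(X_i-X_j)/\omega^2$$
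to any inverse-polynomial accuracy.

Repeat this for all pairs. The vector $Y=\Pi X/\omega$ is a fixed $\Theta(1)$ multiple of $\Pi Wh$. Its means are averages of the recovered mean differences, and its covariance is $-\frac12\Pi D\Pi$. We thus know both to any inverse-polynomial accuracy.

*Building the head.* Replace the estimated covariance by its positive part, and let $\widehat Y$ be Gaussian with the estimated moments. For positive semidefinite matrices, $\|G^{1/2}-G'^{1/2}\|_{\rm op}^2\le\|G-G'\|_{\rm op}$. With sufficient accuracy we can therefore couple the two vectors so that
$$\mathbb E\|Y-\widehat Y\|^2\le\zeta:=v^{-3p-7}.$$

Let $\widehat W$ contain the top $d$ eigenvectors of $\mathbb E\widehat Y\widehat Y^\top$, and put $\hat h=\widehat W^\top\widehat Y$. The column space of $\widehat W$ minimizes the mean squared distance from $\widehat Y$ among subspaces of dimension $d$. Since $Y$ lies in such a subspace, $\mathbb E\|\widehat Y-\widehat W\hat h\|^2\le\zeta$. Hence $\mathbb E\|Y-\widehat W\hat h\|^2\le4\zeta$, which proves (a).

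Every difference $Y_i-Y_j$ is Gaussian with variance at least $c$. So all gaps exceed $x$, except with probability $Cv^2x$. By Markov's inequality, $\|Y-\widehat W\hat h\|<x/2$ except with probability $16\zeta/x^2$. When both events hold, the full rankings agree. Taking $x=v^{-p-3}$ proves (b). ∎

*Proof of Theorem 2.* Let $A$ be the whole vocabulary and let $T$ be empty. The law of $X$ is within $L^{-10}$ of the template, and top-2 rankings sample the only menu directly. Apply Proposition 2 and build the head from $Y=\Pi X^*$ as above.

For $k=1$, let $v$ be a power of two and $d=\lceil\log^{14}v\rceil$. By Hoeffding's inequality applied to a random binary linear code, there is a code of length $d$ with $v$ words whose nonzero words all have weight $(1\pm\log^{-6}v)d/2$. Use these words, written with entries $\pm1/\sqrt d$, as the rows of $W$. With standard Gaussian $h$, the assumptions hold.

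Coordinate sign changes act transitively on the rows, so the top token is uniform. Now permute the rows uniformly at random. The observations are independent of this permutation, and the average of $\Pi WW^\top\Pi$ is $\|\Pi W\|_F^2\,\Pi/(v-1)$. Any output therefore captures an expected fraction at most $d/(v-1)$ of $\|\Pi W\|_F^2=(1-o(1))v$. Thus (a) fails with probability $1-o(1)$. ∎

A provider might respond by making $k$ too small for Theorem 1. But short rankings can be matched without any queries, using cyclic polytopes (Gale, 1963). Grivas et al. (2024) use the same geometry for multilabel classifiers.

**Corollary 1.** *Suppose a $B$-regular model has $\Delta\log^{24}v\le d/2$. In particular, it suffices that the model is well-conditioned and $d\ge v^{1/2+\gamma}$ for a fixed $\gamma>0$. For every $k$, a polynomial-time attacker with top-$k$ access outputs, with probability $1-o(1)$, a $v\times d$ head for which a fresh top-$k$ ranking is feasible with probability at least $1-v^{-p}$.*

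*Proof.* For $k>d/2$, use Theorem 1. For $k\le d/2$, give token $x\in\{1,\dots,v\}$ the row $(x,x^2,\dots,x^d)$. Given any list $r_1,\dots,r_k$, choose a polynomial $q$ of degree less than $k$ with $q(r_l)=-l$. For large $K$, the scores $q(x)-K\prod_l(x-r_l)^2$ have this list as their top-$k$ ranking. This polynomial has degree at most $d$, and dropping its constant term preserves the order. ∎

## 7 Conclusion

For regular Gaussian models, top-$k$ rankings let an efficient attacker recover the centered head's column space and forge full rankings once $k\ge\Delta\operatorname{polylog}v$. For well-conditioned models with $d\ge v^{1/2+\gamma}$, this happens at list lengths for which a single public head can still produce every list. No truncation then gives an unforgeable signature, and the choice $k=d$ leaks the head as well.

Three questions remain. The first is whether comparable accuracy is possible for non-Gaussian hidden states. The second is whether a few dominant factors in the logits, which make $\Delta$ large, give real protection or only defeat this proof. The third is how many queries a practical version of the attack needs.

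## A Top-2 probabilities are smooth, even at low rank

*Proof of Lemma 2.* First suppose $G\succ0$ and $\|\theta-\theta_0\|\le1$. A menu has top-2 ranking $(x,y)$ when $X_y-X_x\le0$ and $X_a-X_y\le0$ for its other tokens $a$. Write these constraints as $HX\le0$. Put
$$Z=H(X-b),\qquad\Gamma=HGH^\top,\qquad t=-Hb.$$
The probability in question is $Q(t)=\Pr(Z\le t)$, and $\|t\|_\infty\le CL$.

Any set of at most four rows of $H$ involves at most five tokens and has singular values in $[1,\sqrt5]$. Hence all principal submatrices of $\Gamma$ of size at most four have eigenvalues in $[c,C]$. We use no bound on the smallest eigenvalue of $\Gamma$ itself.

*A lower bound.* Take a large constant $R$. Require the centered logits of $x$ and $y$ to lie in $[2RL,2RL+1]$ and $[RL,RL+1]$, respectively. Require those of any other targets to lie in $[0,1]$. This event has probability at least $e^{-CL^2}$.

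Given these values, the remaining centered logits have means $O(1/L)$ and variances at most 2. By a union bound, they are all at most $3L$ with probability at least $1/2$. Every constraint then holds with margin $L$, so
$$Q(t-L\mathbf 1)\ge e^{-CL^2}.$$
This proves the first claim of the lemma. Log-concavity and $Q\le1$ also give, for any constant $K>0$,
$$Q\big(t+\tfrac KL\mathbf 1\big)\le Q(t)\left(\frac{Q(t)}{Q(t-L\mathbf 1)}\right)^{K/L^2}\le e^{CK}Q(t).\tag{5}$$

*Derivatives in distinct coordinates.* For a set $S$ of $s\le4$ coordinates, let $f_S$ be the density of $Z_S$, and put
$$Q_S=\Big(\prod_{a\in S}\partial_a\Big)Q=f_S(t_S)\Pr(Z\le t\mid Z_S=t_S).$$
Define $u=\Gamma_{SS}^{-1}(Z_S-t_S)$, extended by zero outside $S$. Let $\mathcal E_S$ be the event that $u_S\in(0,1/L]^S$ and $Z-\Gamma u\le t$.

The vector $Z-\Gamma u$ is independent of $Z_S$ and has the conditional law of $Z$ given $Z_S=t_S$. Therefore
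$$\Pr(\mathcal E_S)=Q_S\det\Gamma_{SS}\int_{(0,1/L]^S}e^{-u\cdot t_S-u^\top\Gamma_{SS}u/2}\,du\ge cL^{-s}Q_S.$$

These events are disjoint. Indeed, suppose two of them give $Z=z+\Gamma u=z'+\Gamma u'$. We have $z,z'\le t$, with equality on the supports of $u,u'$ respectively. Hence
$$(u-u')^\top\Gamma(u-u')=u\cdot(z'-t)+u'\cdot(z-t)\le0.$$
So $u=u'$, and the two supports coincide. Each $\mathcal E_S$ also implies $Z\le t+(C/L)\mathbf 1$. Summing and using (5),
$$\sum_{|S|=s}Q_S\le CL^sQ.\tag{6}$$

*Repeated derivatives.* For $a\notin S$ we have $\partial_aQ_S=Q_{S\cup\{a\}}$. For $a\in S$, differentiating the density and the conditional mean gives
$$\partial_aQ_S=-(\Gamma_{SS}^{-1}t_S)_aQ_S-\sum_{a'\notin S}(\Gamma_{a'S}\Gamma_{SS}^{-1})_a\,Q_{S\cup\{a'\}}.$$
The coefficients in the sum are bounded and do not depend on $t$.

Let $\Lambda_{s,n}=\sum_{|S|=s}\|\nabla^nQ_S\|_1$, where the norm sums all absolute entries, and set $\Lambda_{s,-1}=0$. The two identities imply
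$$\Lambda_{s,n+1}\le C(L\Lambda_{s,n}+\Lambda_{s,n-1}+\Lambda_{s+1,n})\qquad(s+n\le3).$$
Induction on $n$, starting from (6), gives $\Lambda_{s,n}\le CL^{s+n}Q$ for $s+n\le4$. In particular, $\|\nabla^nQ\|_1\le CL^nQ$ for $n\le4$.

*Parameter derivatives.* By Plackett's identity, differentiation in a direction $\delta=(\beta,E)$ acts on $Q$ as
$$-(H\beta)\cdot\nabla+\tfrac12\langle HEH^\top,\nabla^2\rangle.$$
Its first-order coefficients are at most $2\|\delta\|/L$, and its second-order coefficients are at most $2\|\delta\|/L^2$. Hence
$$|\partial_\delta\log Q|\le C\|\delta\|,\qquad|\partial_\delta\partial_{\delta'}\log Q|\le C\|\delta\|\|\delta'\|.$$
Integrating along segments proves the remaining claims for nonsingular laws.

For singular laws, replace $\theta$ by $(1-\epsilon)\theta+\epsilon\theta_0$, do the same for $\theta'$, and let $\epsilon\to0$. The probabilities converge because ties have probability zero. ∎

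## B Top-2 probabilities detect every normalized perturbation

We first study comparisons against an independent order statistic.

**Lemma 4.** *Let $M_1\ge M_2$ be the two largest of $n$ independent standard normals, where $2\le n\le v$. Let $V$ be an independent Gaussian vector in dimension one or two, with means $O(L)$ and covariance eigenvalues in $[c,C]$. Write $f(t)$ for its density at $t\mathbf 1$.*

*(a) For each $r\in\{1,2\}$, some event specifying the side of $M_r$ on which each coordinate of $V$ lies has probability at most $CL\,\mathbb Ef(M_r)$.*

*(b) The heights $t_r=\mathbb E[M_rf(M_r)]/\mathbb Ef(M_r)$ satisfy $|t_r|\le CL$ and $t_1-t_2\ge c/L^2$.*

*Proof.* Suppose a log-concave function $g$ satisfies $g\le e^{CL^2}\phi$ everywhere and $g\ge e^{-CL^2}$ on $[2L,3L]$. One endpoint of this interval is at distance at least $L/2$ from the mode $t^*$. Between the mode and that endpoint, concavity gives $g(t)\ge g(t^*)e^{-CL|t-t^*|}$. Therefore
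$$\max g\le CL\int g.\tag{7}$$
The two bounds on $g$ also show that the probability density proportional to $g$ has mean $O(L)$.

(a) The density of $M_r$ is $\psi\propto\phi\,\Phi^{n-r}\bar\Phi^{r-1}$, with a constant of proportionality between $1$ and $v^2$. It satisfies $(\log\psi)''\le-1$. Since $\Phi(2L)^v\ge1/2$, the function $g=\psi f$ satisfies the hypotheses of (7).

At the mode $t^*$ of $g$, put $\alpha=(\log\psi)'(t^*)=-(\log f)'(t^*)$. Then
$$\psi(t)\le\psi(t^*)e^{\alpha(t-t^*)-(t-t^*)^2/2}.$$
Choose the sides by applying (1) at $x=t^*\mathbf 1$. Given $M_r=t$, the resulting event has probability at most $Cf(t^*)e^{-\alpha(t-t^*)}$. Multiplying these bounds and integrating gives $Cg(t^*)$. By (7), this is at most $CL\,\mathbb Ef(M_r)$.

(b) For $u\in[0,1]$, let $\pi_u$ be the density proportional to $f\phi\,\Phi^{n-1-u}\bar\Phi^u$. Its mean is $t_1$ at $u=0$ and $t_2$ at $u=1$. The first paragraph applies for every $u$, so the means are $O(L)$ and $\pi_u\le CL$. A density bounded by $CL$ has variance at least $c/L^2$. Since $\log(\bar\Phi/\Phi)$ has derivative at most $-c$,
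$$\frac{d}{du}\mathbb E_{\pi_u}t=\operatorname{Cov}_{\pi_u}\Big(t,\log\frac{\bar\Phi(t)}{\Phi(t)}\Big)\le-c\operatorname{Var}_{\pi_u}(t)\le-c/L^2.$$
Integrating over $u$ finishes the proof. ∎

*Proof of Lemma 3.* Write $\delta=(\beta,E)$. By (3),
$$\sum_{a\in A}\beta_a=0,\qquad\sum_{a\in A}E_{aa}=0,\qquad\sum_{a\in A}E_{xa}=0\quad\text{for all }x\in U.\tag{8}$$
All derivatives below are taken at $\theta_0$.

*Isolating one or two tokens.* Fix $x,y\in U$, possibly equal, and put $A'=A\setminus\{x,y\}$. Let $\mathcal E$ be a nonempty union of top-2 outcomes of the menu $A\cup\{x,y\}$ that is invariant under permutations of $A'$. The derivative $\partial_\delta\log\Pr(\mathcal E)$ is an average of entries of $J\delta$. Its absolute value is therefore at most $\|J\delta\|_\infty$.

The template is also invariant under these permutations. So averaging $\delta$ over them does not change the derivative. After averaging, every entry involving $A'$ is $O(\|\delta\|/m)$ in the scaled norm. For the means, the variances and the covariances with $x$ or $y$, this holds because each sum in (8) loses at most two terms when restricted to $A'$. For covariances within $A'$, each off-diagonal row sum loses at most three terms.

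Let $\delta'$ retain only $\beta_x,\beta_y,E_{xx},E_{yy}$ and $E_{xy}=E_{yx}$. Lemma 2 bounds the contribution of the averaged remainder, giving
$$|\partial_{\delta'}\log\Pr(\mathcal E)|\le\eta:=\|J\delta\|_\infty+C\|\delta\|/m.\tag{9}$$
Let $M_1,M_2$ be the two largest logits in $A'$. Under the template they are independent of $(X_x,X_y)$.

*Means and variances.* Take $x=y$, and let $b_x,\sigma_x,f$ be the mean, standard deviation and density of $X_x$ under the template. For $r=1,2$, the event $X_x>M_r$ says that $x$ is in the top $r$ of its menu. Its probability has derivative
$$\partial_{\delta'}\Pr(X_x>M_r)=\mathbb Ef(M_r)\left(\beta_x+E_{xx}\frac{t_r-b_x}{2\sigma_x^2}\right).$$
Apply (9) to this event or its complement, whichever Lemma 4(a) selects. We obtain
$$\left|\beta_x+E_{xx}\frac{t_r-b_x}{2\sigma_x^2}\right|\le CL\eta\qquad(r=1,2).$$
Subtracting and using Lemma 4(b) gives $|E_{xx}|\le CL^3\eta$, and then $|\beta_x|\le CL^4\eta$. Thus the means and variances in $\delta$ have scaled norm at most $CL^5\eta$.

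*Covariances.* Take $x\ne y$. The top-2 ranking of the menu determines the side of $M_1$ on which each of $X_x,X_y$ lies. Let $\mathcal E$ be the event selected by Lemma 4(a), where $f$ is now the joint density on the diagonal.

By Plackett's identity, the derivative of $\Pr(\mathcal E)$ in the covariance of $x$ and $y$ is $\pm\mathbb Ef(M_1)$. This has absolute value at least $\Pr(\mathcal E)/(CL)$. By Lemma 2, the means and variances contribute at most $CL^5\eta$ to the derivative in (9). Hence $|E_{xy}|\le CL^6\eta$.

Combining these bounds,
$$\|\delta\|\le CL^8\eta\le CL^8\|J\delta\|_\infty+CL^8\|\delta\|/m.$$
Since $m\ge L^{12}$, the last term can be absorbed into the left side. ∎
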